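# A Short Proof of the Law of Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the relative efficiency theorem of *Law of Large Graphs*. The setting is a fixed number of graphs on $N$ vertices, drawn from a fixed positive semidefinite stochastic blockmodel whose rank is known. For distinct vertices whose edge probability lies in $(0,1)$, the mean squared error of the low-rank estimator is $O(1/N)$ times that of the sample mean. If the block matrix has full rank, $N$ times this ratio tends to $1/\rho_s+1/\rho_t$, where $\rho_s,\rho_t$ are the proportions of the two vertices' blocks. The proof combines one matrix identity with the symmetry among the vertices of a block. It also gives the constant for singular block matrices and covers iterated diagonal augmentation.

## 1 Introduction

The mean of a sample of graphs on a common vertex set can be estimated one edge at a time. Under the stochastic blockmodel (SBM) of Holland et al. (1983) [8] the mean has low rank, so it is natural to truncate the spectrum of the sample mean. The manuscript *Law of Large Graphs* (2016) [10], later developed by Tang et al. [13], quantifies the gain. For a full-rank SBM of known dimension, truncation multiplies the mean squared error at an edge between blocks $s$ and $t$ by about $(1/\rho_s+1/\rho_t)/N$.

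The argument outlined in [10] passes through the estimated latent positions. It combines an extension of the central limit theorem of Athreya et al. (2016) [2], the asymptotic independence of two estimated positions, and a variance formula of Brown and Rutemiller (1977) [4]. One must then also pass from limits in distribution to second moments. General entry-wise theory offers other routes, through leave-one-out arguments (Abbe et al. [1], Chen et al. [5]) or series expansions (Brahma et al. [3]).

Our proof needs none of these tools. We show that the error of the estimator is a linear function of the noise plus a remainder whose Frobenius norm is bounded, apart from an exponentially unlikely event. By symmetry, the remainder is shared equally among order $N^2$ entries, so each entry is of order $1/N$. The linear term is of order $N^{-1/2}$, and its variance is the formula we want.

Both ideas have precedents. Quadratic remainder bounds for rank truncation are given by Vu et al. (2021) [15] and Huang (2026) [9]. Our Lemma 6.1 is a variant of these with a proof of a few lines, part of which is the usual argument of Davis and Kahan (1970) [6]. Sussman et al. [11] use exchangeability to pass from a Frobenius bound to a single vertex. To our recollection, the same device is applied to remainder terms in the row-wise limit theorems of [2] and of Tang and Priebe [12]. Our contribution is to apply it to pairs of vertices in the estimated mean itself. No latent positions then have to be aligned, and second moments are obtained directly.

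## 2 Model

### 2.1 The Blockmodel as a Dot Product Graph

Fix a positive semidefinite matrix $B\in[0,1]^{K\times K}$ of rank $d\ge1$, and a probability vector $\rho$ with positive entries. Write $B=\nu\nu^\top$ with $\nu\in\mathbb R^{K\times d}$, and let $\nu_r^\top$ be the $r$th row of $\nu$.

Each vertex $k$ has a label $\tau_k\in\{1,\dots,K\}$ and latent position $X_k=\nu_{\tau_k}$. Block $r$ has $n_r$ vertices, and $\hat\rho_r=n_r/N$. The labels may be independent draws from $\rho$, or deterministic with $\hat\rho\to\rho$. Let $X$ have rows $X_k^\top$, and put $P=XX^\top$, so that $P_{kl}=B_{\tau_k\tau_l}$.

We observe symmetric matrices $A^{(1)},\dots,A^{(M)}$ with zero diagonal. Given $\tau$, the entries $A^{(m)}_{kl}$ with $k<l$ are independent Bernoulli$(P_{kl})$ variables. Limits are taken as $N\to\infty$ with $B$, $\rho$ and $M$ fixed.

### 2.2 The Two Estimators

The entry-wise estimator is $\bar A=M^{-1}\sum_m A^{(m)}$. For a symmetric matrix $A$ with eigenvalues $\theta_1\ge\dots\ge\theta_N$ and orthonormal eigenvectors $u_1,\dots,u_N$, let
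$$L_d(A)=\sum_{k\le d}\max(\theta_k,0)\,u_ku_k^\top ,$$
with ties broken arbitrarily. This is $\hat X\hat X^\top$, where $\hat X$ is the adjacency spectral embedding of $A$.

The low-rank estimator $\hat P$ is either $L_d(\bar A)$ or its diagonally augmented version, defined in Section 5.1. As in the theory of [10, 13], the dimension $d$ is known.

### 2.3 Relative Efficiency

Fix vertices $i\ne j$ and condition throughout on $\tau_i=s$ and $\tau_j=t$. Mean squared errors are taken about $P_{ij}=B_{st}$. We set
$$\mathrm{RE}(\bar A_{ij},\hat P_{ij})=\frac{\mathrm{MSE}(\hat P_{ij})}{\mathrm{MSE}(\bar A_{ij})},\qquad \mathrm{ARE}=\lim_{N\to\infty}\mathrm{RE}.$$

## 3 Results

Put $\sigma_{rt}=B_{rt}(1-B_{rt})$, and define
$$\Gamma(\rho)=\nu\big(\nu^\top\mathrm{diag}(\rho)\,\nu\big)^{-1}\nu^\top,\qquad 
V_{st}(\rho)=\sum_{r=1}^K\rho_r\big(\Gamma_{sr}(\rho)^2\sigma_{rt}+\Gamma_{tr}(\rho)^2\sigma_{rs}\big).$$
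If $d=K$, then $\nu$ is invertible and $\Gamma(\rho)=\mathrm{diag}(\rho)^{-1}$, so
$$V_{st}(\rho)=(1/\rho_s+1/\rho_t)\,\sigma_{st}.\tag{1}$$

**Theorem 3.1.** *In the setting of Section 2, let $i\neq j$ and $0<B_{st}<1$. For either version of $\hat P$,*
$$\mathrm{ARE}(\bar A_{ij},\hat P_{ij})=0,\qquad \lim_{N\to\infty}N\cdot\mathrm{RE}(\bar A_{ij},\hat P_{ij})=V_{st}(\rho)/\sigma_{st}.$$
*In particular, if $B$ has full rank,*
$$\mathrm{RE}(\bar A_{ij},\hat P_{ij})=\frac{1/\rho_s+1/\rho_t+o(1)}{N}.$$

The theorem rests on the following lemma, which is proved in Section 6.

**Lemma 3.2.** *In the setting of Section 2, for $i\ne j$ and either version of $\hat P$,*
$$\lim_{N\to\infty}N\cdot\mathrm{MSE}(\hat P_{ij})=\lim_{N\to\infty}N\cdot\mathrm{Var}(\hat P_{ij})=V_{st}(\rho)/M.$$

Since $\bar A_{ij}$ is an average of $M$ independent Bernoulli$(B_{st})$ variables, $\mathrm{MSE}(\bar A_{ij})=\sigma_{st}/M$. Dividing by this and using (1) gives Theorem 3.1.

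## 4 Discussion

The conditions $i\ne j$ and $0<B_{st}<1$ say that there is a random edge to estimate. If $B_{st}\in\{0,1\}$, the denominator of RE is zero.

The conditions $i\ne j$ and $d=K$ are not written in Theorem 3.1 of [10], but they appear in its later form, Theorem 4.2 of [13]. The conclusion $\mathrm{ARE}=0$ holds at every rank, whereas the constant $1/\rho_s+1/\rho_t$ can fail when $d<K$. For example, take $\rho=(1/2,1/2)$ and $\nu=(a,b)^\top$ with distinct $a,b\in(0,1)$. As $b\to a$, every entry of $\Gamma$ tends to $1$, so $V_{st}/\sigma_{st}$ tends to $2$ rather than $4$.

The results in [13] are stated for the truncation of $\bar A$ alone. Ours also cover the diagonal iteration used in [10], uniformly in the number of passes. We make no claim about choosing $d$ from a scree plot.

## 5 Methods

### 5.1 Diagonal Augmentation

Following the Scheinerman–Tucker iteration described in [10], set $D_0=0$ and, for $q\ge0$,
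$$\hat P_q=L_d(\bar A+D_q),\qquad D_{q+1}=\mathrm{diag}(\hat P_q).$$
Here $\mathrm{diag}$ of a matrix sets its off-diagonal entries to zero.

The augmented estimator is $\hat P_q$, where $q$ is chosen by any rule unaffected by renumbering the vertices. Examples are a fixed number of passes, or stopping when $\|D_{q+1}-D_q\|_F$ falls below a tolerance. One may also output $\lim_q\hat P_q$ whenever that limit exists.

### 5.2 Outline of the Proof

Let $\Pi$ be the orthogonal projection onto the range of $P$, let $Q=I-\Pi$, and define
$$T(E)=E-QEQ=\Pi E+E\Pi-\Pi E\Pi=\Pi E+QE\Pi .$$
We write $\|\cdot\|$ for the spectral norm. The last expression shows that $\|T(E)\|_F\le2\sqrt d\,\|E\|$.

Section 6.1 shows that $T$ is the linear part of the truncation at $P$. Section 6.2 bounds one entry of the remainder by symmetry and computes the variance of the linear part. This completes the proof for $L_d(\bar A)$. Section 6.3 treats augmentation.

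We use four standard facts.

- **Weyl's inequality.** The ordered eigenvalues of symmetric matrices $P$ and $P+E$ differ by at most $\|E\|$.
- **Hoeffding's inequality** [7]. A sum of independent centered variables, lying in intervals of lengths $b_k$, exceeds $u$ in absolute value with probability at most $2\exp(-2u^2/\sum_k b_k^2)$.
- **Nets** [14, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^N$ unit vectors in $\mathbb R^N$ such that $\|W\|\le2\max_{x\in\mathcal N}|x^\top Wx|$ for every symmetric $W$.
- **Best approximation** (Section 6.3 only). Among positive semidefinite matrices of rank at most $d$, the matrix $L_d(A)$ is nearest to $A$ in Frobenius norm.

## 6 Appendix: Proofs

### 6.1 Linearizing the Truncation

**Lemma 6.1.** *Let $P$ be positive semidefinite of rank $d$, with smallest nonzero eigenvalue $\lambda$. Let $E$ be symmetric with $\|E\|<\lambda/2$. Then $L_d(P+E)$ does not depend on how ties are broken, and*
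$$\|L_d(P+E)-P-T(E)\|_F\le 6\sqrt d\,\|E\|^2/\lambda .$$

*Proof.* Put $A=P+E$. By Weyl's inequality, $\theta_d>\|E\|\ge|\theta_k|$ for all $k>d$, which gives uniqueness. Let $\hat Q$ project onto the span of $u_{d+1},\dots,u_N$. The discarded part of $A$ is
$$S=A-L_d(A)=A\hat Q=\hat QA,\qquad \|S\|\le\|E\|.$$
Since $QP=0$, we have $QE\hat Q=QS$. Also $\hat QS=S$. Hence
$$L_d(A)-P-T(E)\;=\;QEQ-S\;=\;QE\,(Q-\hat Q)+(Q-\hat Q)\,S ,$$
and the Frobenius norm of this matrix is at most $2\|E\|\,\|Q-\hat Q\|_F$.

The matrix $\hat QP=S-\hat QE$ has norm at most $2\|E\|$. So $\|\hat Qv\|\le2\|E\|/\lambda$ for each unit eigenvector $v$ of $P$ with nonzero eigenvalue. As $Q$ and $\hat Q$ have equal trace,
$$\|Q-\hat Q\|_F^2=2\,\mathrm{tr}(\hat Q-Q\hat Q)=2\|\hat Q\Pi\|_F^2\le 8d\,\|E\|^2/\lambda^2 .$$
Finally, $2\sqrt8<6$. ∎

### 6.2 Proof of Lemma 3.2 for $\hat P=L_d(\bar A)$

The positive constants $c,c_0,C$, and those in $O(\cdot)$, depend only on $B$ and $\rho$. We take $N$ sufficiently large in terms of $B$ and $\rho$.

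Call $\tau$ *balanced* if $\hat\rho_r\ge\rho_r/2$ for every $r$. In Steps 1–3 we condition on a balanced $\tau$. Then $X^\top X=N\nu^\top\mathrm{diag}(\hat\rho)\nu$ has smallest eigenvalue $\lambda\ge c_0N$, and this is also the smallest nonzero eigenvalue of $P$. Since $\Pi=X(X^\top X)^{-1}X^\top$ and $\|\nu_r\|^2=B_{rr}\le1$,
$$\Pi_{kl}=\Gamma_{\tau_k\tau_l}(\hat\rho)/N,\qquad|\Pi_{kl}|\le 1/(c_0N).\tag{2}$$
Write $\bar A=P+W-\mathrm{diag}(P)$. The noise $W$ has zero diagonal. Its entries above the diagonal are independent and centered, with $|W_{kl}|\le1$ and $\mathbb EW_{kl}^2=\sigma_{\tau_k\tau_l}/M$. Define the remainder
$$R=\hat P-P-T(W).$$

**Step 1: the remainder is bounded.** For a unit vector $x$,
$$x^\top Wx=\sum_m\sum_{k<l}\frac{2x_kx_l}{M}\big(A^{(m)}_{kl}-P_{kl}\big).$$
The squared lengths of the ranges of these terms sum to at most $2$, so $\Pr(|x^\top Wx|>2\sqrt N)\le2e^{-4N}$. By a union bound over $\mathcal N$, the event $\Omega=\{\|W\|\le4\sqrt N\}$ fails with probability at most $2\cdot9^Ne^{-4N}\le2e^{-N}$.

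On $\Omega$, apply Lemma 6.1 to $E=W-\mathrm{diag}(P)$, which has norm at most $5\sqrt N<\lambda/2$. Since $\|T(\mathrm{diag}(P))\|_F\le2\sqrt d$, we obtain
$$\|R\|_F\le C\quad\text{on }\Omega.\tag{3}$$
Moreover, for every outcome and every $\tau$, the bound $\|\hat P\|\le\|\bar A\|\le N$ gives
$$|\hat P_{ij}|\le N+1.\tag{4}$$

**Step 2: symmetry spreads the remainder.** Renumber the vertices within their blocks. This preserves $P$, $\Pi$, the event $\Omega$ and the law of the graphs. On $\Omega$, where the truncation is unique, it permutes the rows and columns of $R$.

Thus $\mathbb E[R_{kl}^2\mathbf 1_\Omega]$ is the same for all ordered pairs $k\ne l$ with $\tau_k=s$ and $\tau_l=t$. There are at least $n_s(n_t-1)\ge cN^2$ such pairs, and by (3) these expectations have a bounded sum. Off $\Omega$ we have $|R_{ij}|\le CN$, by (4) and $\|W\|\le N$. Therefore
$$\mathbb ER_{ij}^2\le C/N^2+CN^2e^{-N}=O(N^{-2}).$$

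**Step 3: the linear term.** Expanding $T$ gives
$$T(W)_{ij}=Y+(\Pi_{ii}+\Pi_{jj})W_{ij}-(\Pi W\Pi)_{ij},\qquad Y=\sum_{k\ne i,j}\big(\Pi_{ik}W_{kj}+\Pi_{jk}W_{ik}\big).$$
By (2), the middle term is $O(1/N)$. The last term is a sum of fewer than $N^2$ independent centered variables, each of size $O(N^{-2})$, so its second moment is $O(N^{-2})$. Together with Step 2, this gives
$$\hat P_{ij}-P_{ij}=Y+Z,\qquad \mathbb EZ^2=O(N^{-2}).$$
The edges appearing in $Y$ are all different. Hence $\mathbb EY=0$ and, by (2),
$$\mathbb EY^2=\frac1M\sum_{k\ne i,j}\big(\Pi_{ik}^2\sigma_{\tau_kt}+\Pi_{jk}^2\sigma_{\tau_ks}\big)=\frac{V_{st}(\hat\rho)}{MN}+O(N^{-2})=O(N^{-1}).$$
The Cauchy–Schwarz inequality now gives, uniformly over balanced $\tau$,
$$N\,\mathbb E\big[(\hat P_{ij}-P_{ij})^2\mid\tau\big]=\frac{V_{st}(\hat\rho)}{M}+O(N^{-1/2}),\qquad \mathbb E\big[\hat P_{ij}-P_{ij}\mid\tau\big]=O(N^{-1}).\tag{5}$$

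**Step 4: the labels.** The function $V_{st}$ is continuous and bounded on the set of balanced proportions. For deterministic labels, (5) therefore proves the lemma.

For random labels, $\hat\rho\to\rho$ in probability. By Hoeffding's inequality for the $N-2$ labels other than $\tau_i,\tau_j$, the vector $\tau$ is unbalanced with probability at most $Ce^{-cN}$. By (4), this event contributes an exponentially small amount to the first two moments. Averaging (5) and using bounded convergence gives $N\cdot\mathrm{MSE}(\hat P_{ij})\to V_{st}(\rho)/M$. The bias is $O(1/N)$, so $N\cdot\mathrm{Var}(\hat P_{ij})$ has the same limit. ∎

### 6.3 Proof of Lemma 3.2 for the Augmented Estimator

Steps 2–4 use only three properties of $\hat P$: the bound (3), the bound (4), and compatibility with renumbering on $\Omega$. We check these for all iterates, with constants independent of $q$. They then pass to the chosen iterate or to the limit.

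*The bound (3).* Work on $\Omega$ with $\tau$ balanced, and put $\Delta_q=D_q-\mathrm{diag}(P)$. Suppose that $\|\Delta_q\|\le\sqrt N$, as is true for $q=0$. Then $E=W+\Delta_q$ has norm at most $5\sqrt N$, and Lemma 6.1 gives
$$\|\hat P_q-P-T(E)\|_F\le150\sqrt d/c_0 .\tag{6}$$
From $T(E)=\Pi E+QE\Pi$ and (2),
$$|T(E)_{kk}|\le2\|E\|\sqrt{\Pi_{kk}}\le10/\sqrt{c_0}.$$
Since $\Delta_{q+1}=\mathrm{diag}(\hat P_q-P)$, it follows that
$$\|\Delta_{q+1}\|\le C_0:=150\sqrt d/c_0+10/\sqrt{c_0}.$$
For $N\ge C_0^2$ the induction continues, so $\|\Delta_q\|\le\max(1,C_0)$ for all $q$. Now (6) and $\|T(\Delta_q)\|_F\le2\sqrt d\,\|\Delta_q\|$ give (3). Each truncation is unique by Lemma 6.1, so each iterate is compatible with renumbering on $\Omega$.

*The bound (4).* Let $f_q=\|\bar A+D_q-\hat P_q\|_F$. Replacing $D_q$ by $D_{q+1}$ removes the diagonal of this residual. Replacing $\hat P_q$ by $\hat P_{q+1}$ then cannot increase its norm, by best approximation. Hence
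$$f_{q+1}^2\le f_q^2-\|D_{q+1}-D_q\|_F^2 .$$
In particular $f_q\le f_0\le\|\bar A\|_F\le N$. For $i\ne j$ this gives $|(\hat P_q)_{ij}-\bar A_{ij}|\le N$, which implies (4). The same inequality shows that $\|D_{q+1}-D_q\|_F\to0$, so the tolerance rule of Section 5.1 always stops. ∎
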